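# Fast Computing for U-Statistics: Which Kernels Allow It

Claude

*Autonomous unpublished manuscript*

**Abstract.** The unbiased squared distance covariance of two real variables is a U-statistic of order four, and yet it can be computed in $O(n\log n)$ steps. We ask which other U-statistics can be computed exactly in nearly linear time. Our answer covers, in every fixed dimension and order, all shift-invariant kernels built from additions, multiplications and comparisons, and all such kernels whose comparisons are linear. We give a nearly linear algorithm when the surfaces across which the kernel changes its formula are flat and the iterated jumps across them are arranged along trees. In every other case the statistic is at least as hard as counting point–line incidences, triangles, or the hypergraph analogues of triangles. When the surfaces are flat, the statistic is equivalent to an explicit finite list of equation-counting problems. It follows that the unbiased estimator of the variance of distance covariance is as hard as counting triangles, and that the multivariate sign covariances can be computed in about $n^{7/4}$ steps.

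## 1. Introduction

A U-statistic of order $k$ has about $n^k$ terms, but some can be computed much faster. Knight (1966) did this for Kendall's $\tau$. Huo and Székely (2016) showed that the unbiased squared distance covariance is a U-statistic of order four, and they computed it for real variables in $O(n\log n)$ steps by a dyadic scheme. The Bergsma–Dassios sign covariance went through cubic and quadratic algorithms before Even-Zohar and Leng (2021) found a nearly linear one. For its multivariate versions, the algorithms of Weihs, Drton and Meinshausen (2018) are quadratic. One would like to tell from a kernel whether a fast algorithm exists.

This paper gives such a criterion for piecewise polynomial kernels. There are two conditions. First, the *walls* that separate the polynomial pieces must be flat. Second, take the jump of the kernel across a wall, then the jump of that jump inside the wall, and so on. Whenever the result is nonzero, the equations met along the way must fit on one tree whose vertices are the arguments of the kernel. The same must hold for certain kernels of lower order that account for repeated observations.

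If both conditions hold, we give a nearly linear algorithm. If either fails, any algorithm for the statistic solves, at the same cost, a classical counting problem that is conjectured to need superlinear time. This is Theorem 4.6.

The main idea is to round the data to coarser and coarser grids and to record the walls that are crossed. Each crossing becomes an exact equation between rounded observations, weighted by a jump. We then treat the jump in the same way. Conversely, finite differences of the statistic isolate any one iterated jump, so different jumps cannot cancel each other's difficulty.

The closest earlier result concerns bivariate rank kernels of order four. Even-Zohar and Leng (2021) computed a subspace of codimension one in nearly linear time, and Dudek and Gawrychowski (2020) showed that the rest is equivalent to counting 4-cycles. Beniamini and Lavee (2025) gave upper bounds for bivariate rank kernels up to order seven. Chen, Zhang and Liu (2025) gave treewidth bounds for product kernels by passing to V-statistics. In database theory, Abo Khamis et al. (2020) gave upper bounds for conjunctions of additive inequalities, and Abo Khamis et al. (2022) classified conjunctions of interval intersections. A kernel is a signed combination of conjunctions, and it can be much easier than its terms. Curticapean, Dell and Marx (2017) resolved the corresponding difficulty for subgraph counts.

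Section 2 fixes the setting. Section 3 reformulates the statistic and defines the jumps. Section 4 contains the algorithm and the converse. Applications are in Section 5, and Section 6 concludes. The appendices give a summary of the algorithm and the technical proofs.

## 2. A Review of U-Statistics and of Some Counting Problems

The dimension $d$, the order $k$ and the kernel are fixed throughout. We write $[m]=\{1,\dots,m\}$. A function of $z=(z_1,\dots,z_k)\in(\mathbb R^d)^k$ is *shift invariant* if it is unchanged when the same vector is added to every $z_i$.

**Definition 2.1.** A symmetric function $h:(\mathbb R^d)^k\to\mathbb R$ is an *arithmetic kernel* if there is a nonzero polynomial $P$ with rational coefficients such that

1. on each connected component of $\{P\ne0\}$, $h$ is a polynomial with rational coefficients;
2. $P$ is a product of polynomials, each of which is affine or shift invariant.

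Consider a loop-free program that uses rational constants, $+,-,\times$ and sign tests. It satisfies the first condition, with $P$ the product of the nonzero tested polynomials. The second condition holds if the tests are affine. It can also be arranged whenever $h$ is shift invariant, by first subtracting $z_1$ from all arguments.

For a sample $Z_1,\dots,Z_n$, the U-statistic is $S(h)/\{n(n-1)\cdots(n-k+1)\}$, where
$$S(h)=\sum_{s_1,\dots,s_k\ \text{distinct}}h(Z_{s_1},\dots,Z_{s_k}).$$
The sample is *tie-free* if $P$ vanishes at none of these tuples. This holds almost surely for a sample from a density. Let $\mathrm U(h)$ be the problem of computing $S(h)$ exactly for tie-free samples.

For example, let $z_i=(x_i,y_i)$, $a_{ij}=|x_i-x_j|$ and $b_{ij}=|y_i-y_j|$. The statistic $\Omega_n$ of Huo and Székely (2016) has as its kernel the symmetrization of
$$h_0=a_{12}b_{12}+a_{12}b_{34}-2a_{12}b_{13}.\tag{2.1}$$

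**Costs.** The coordinates of the data are fractions with a common denominator and with $O(w)$ bits, where $w\ge\log n$. The notation $\tilde O$ hides a fixed power of $w$, so it hides logarithms when $w=O(\log n)$. Elements of a fixed real number field are stored by their coordinates in a fixed basis. A nonzero element with $O(w)$ bits has absolute value between $2^{-O(w)}$ and $2^{O(w)}$, as one sees by taking its norm.

A problem *reduces* to others if it can be solved with $\tilde O(n)$ work and $\tilde O(1)$ calls to them, on instances of size $O(n)$ with $O(w)$ bits. Reductions may be randomized, and then succeed with high probability.

We compare U-statistics with the following problems.

- $\mathrm{HOPCROFT}$: given $n$ integer points and $n$ lines $y=\alpha x+\beta$ with integer coefficients, count the incidences.
- $\mathrm{CLIQUE}_q$, $q\ge3$: given sets $R_1,\dots,R_q$ of $(q-1)$-tuples, of total size $n$, count the $q$-tuples that lie in $R_j$ after deletion of their $j$th entry, for every $j$.

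The first takes $O(n^{4/3})$ operations (Chan and Zheng 2022), which is optimal for a restricted class of algorithms (Erickson 1996). The problem $\mathrm{CLIQUE}_3$ is triangle counting in a tripartite graph with $n$ edges (Alon, Yuster and Zwick 1997). Larger $q$ gives cliques in hypergraphs (Lincoln, Vassilevska Williams and Williams 2018). It is commonly conjectured that none of these problems can be solved in time $n^{1+o(1)}$. Our theorems are stated as reductions and do not assume this.

## 3. Reformulation: Walls, V-Statistics and Jumps

### 3.1 Walls

Factor $P$ into irreducible real polynomials. A zero of $P$ is *simple* if exactly one of the distinct factors vanishes there and that factor has nonzero gradient. Near a simple zero, $h$ is given by one polynomial on each side.

The zero set of a factor is a *wall* of $h$ if these two polynomials differ at some simple zero on it. The wall is *flat* if the factor is affine, and *curved* otherwise. It *involves* the observations on which the factor depends. A kernel may be continuous across a wall, as $|x_1-x_2|$ is.

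The *chambers* of a finite set of hyperplanes are the connected components of their complement.

**Lemma 3.1.** *If all walls are flat, then on each of their chambers $h$ agrees, off $\{P=0\}$, with a single polynomial.*

The proofs of the lemmas are in Appendix B. When the walls are flat, we identify $h$ with these polynomials.

### 3.2 From a U-Statistic to V-Statistics

Suppose that all walls are flat. For a surjection $\varphi:[j]\to[m]$ and $z\in(\mathbb R^d)^m$, put $z_\varphi=(z_{\varphi(1)},\dots,z_{\varphi(j)})$. Let $\mathcal A_m$ be the set of hyperplanes that are preimages of walls under the maps $z\mapsto z_\varphi$ with $j=k$. They are all defined over one real number field $K$.

If $g$ is a polynomial on each chamber of $\mathcal A_m$, put
$$g^+(z)=\lim_{\varepsilon\downarrow0}g\big(z+(\varepsilon,\varepsilon^2,\dots,\varepsilon^{md})\big),\qquad V_m(g)=\sum_{s\in[n]^m}g^+(Z_{s_1},\dots,Z_{s_m}).$$
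Define the *reduced kernels* of $h$ by $g_k=h$ and, on the chambers of $\mathcal A_m$ for $m<k$,
$$g_m(z)=-\frac1{m!}\sum_{j=m+1}^k\ \sum_{\varphi:[j]\to[m]\ \text{onto}}g_j^+(z_\varphi).\tag{3.1}$$
Each $g_m$ is symmetric and is a rational-coefficient polynomial on each chamber.

An index tuple with $m$ distinct values can be written in exactly $m!$ ways as a surjection onto $[m]$ followed by an injection. Grouping the tuples in this way and using (3.1) gives
$$S(h)=\sum_{m=1}^kV_m(g_m),\tag{3.2}$$
provided that, for each $m$, no $m$-tuple of distinct observations lies on a hyperplane of $\mathcal A_m$.

Let $\mathrm{SUM}(g_m)$ be the following problem. We are given lists $A_1,\dots,A_m$ of points, of total length $n$, such that $A_1\times\dots\times A_m$ avoids $\mathcal A_m$. We must sum $g_m$ over this product. For a general arithmetic kernel, $\mathrm{SUM}(h)$ is defined in the same way, with the product avoiding $\{P=0\}$.

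**Lemma 3.2.** *For every arithmetic kernel, $\mathrm{SUM}(h)$ reduces to $\mathrm U(h)$. If the walls are flat, then:*

1. *each $\mathrm{SUM}(g_m)$ reduces to $\mathrm U(h)$;*
2. *$\mathrm U(h)$ reduces to $\mathrm{SUM}(g_1),\dots,\mathrm{SUM}(g_k)$. This reduction is deterministic if each wall involves at most two observations, and it allows ties if $h$ is continuous;*
3. *the symmetric kernels $g_m$ are determined almost everywhere by (3.2).*

### 3.3 Iterated Jumps

Let $F$ be an affine subspace, with direction space $\vec F$. A *step function* on $F$ is a vector-valued function that is constant on the chambers of finitely many hyperplanes of $F$. The main example is $\hat g_m$, which assigns to $z$ the *polynomial* that represents $g_m$ near $z$.

Let $E$ be a hyperplane of $F$ with a chosen positive side. The *jump* $\partial_Ef$ is the value of $f$ on the positive side minus its value on the negative side. It is a step function on $E$.

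A *flag* $\mathcal F$ is a chain $(\mathbb R^d)^m=F_0\supset F_1\supset\dots\supset F_r$, with $r\ge0$, in which each member is a hyperplane of the previous one. Jumps along flags were studied by Varchenko and Gelfand (1987).

**Definition 3.3.** The flag is *active* for $g_m$ if $\partial_{F_r}\cdots\partial_{F_1}\hat g_m$ is not the zero step function. It is *tree-like* if there is one tree on $[m]$ such that every $F_j$ is the solution set of affine equations, each involving one observation or two adjacent ones.

The members of an active flag are intersections of hyperplanes of $\mathcal A_m$. Hence there are finitely many active flags, and they can be found by linear algebra.

For the kernel $a_{12}b_{13}$, the flag that imposes $x_1=x_2$ and then $y_1=y_3$ is active. Its iterated jump is the polynomial $4(x_1-x_2)(y_1-y_3)$. The flag is tree-like, with edges $12$ and $13$.

Each flag defines a problem $\mathrm{EQ}(\mathcal F)$. The input consists of $m$ lists of total length $n$, and each item consists of $r$ vectors in $K^d$. A choice of one item from each list gives vectors $v_1,\dots,v_r\in(K^d)^m$, where $v_j$ collects the $j$th vectors of the chosen items. We must count the choices for which
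$$v_j\in\vec F_j\qquad(j=1,\dots,r).\tag{3.3}$$
This problem contains only equations, and it does not depend on the values of the kernel.

## 4. Fast Algorithm and Its Converse

We need a rounding map that suits the walls. Let $\theta_1,\dots,\theta_e$ be a basis of $K$ over $\mathbb Q$, and let $\theta_1^*,\dots,\theta_e^*$ be the dual basis for the trace form. Put
$$\rho(t)=\sum_{i=1}^e\lfloor t\theta_i^*\rfloor\theta_i,\qquad z^{(\ell)}=2^\ell\rho(2^{-\ell}z),$$
where $\rho$ acts on each coordinate. For rational walls one may take $\rho(t)=\lfloor t\rfloor$. In general, $\rho$ rounds to a model set in the sense of Meyer (1972).

The next lemma extends the dyadic scheme of Huo and Székely (2016). For a single inequality, a related use of bit prefixes appears in Vassilevska Williams and Williams (2013). The point here is that only active flags occur.

**Lemma 4.1.** *In time $w^{O(1)}$ one can list $O(w^{md})$ terms*
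$$\gamma\,\prod_{i=1}^m u_i(z_i)\,\prod_{j=1}^r\mathbf 1\{z^{(\ell_j)}\in F_j+c_j\}\tag{4.1}$$
*whose sum is $\hat g_m(z)$ for every $z$ off $\mathcal A_m$ with $O(w)$-bit rational coordinates. In each term, $(F_j)$ is an active flag, $\gamma$ is a polynomial of bounded degree, the $u_i$ are indicators computable in time $w^{O(1)}$, $|\ell_j|=O(w)$, and the $c_j$ are vectors over $K$ with $O(w)$ bits.*

No active flag can be dispensed with.

**Lemma 4.2.** *If $\mathcal F$ is active for $g_m$, then $\mathrm{EQ}(\mathcal F)$ reduces to $\mathrm{SUM}(g_m)$.*

**Theorem 4.3.** *Let $h$ have flat walls, and let $\mathcal F$ range over the active flags of its reduced kernels. Each $\mathrm{EQ}(\mathcal F)$ reduces to $\mathrm U(h)$, and $\mathrm U(h)$ reduces to these problems together. Thus, for every $\alpha\ge1$, $\mathrm U(h)$ has a randomized $\tilde O(n^\alpha)$ algorithm if and only if all the $\mathrm{EQ}(\mathcal F)$ do.*

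*Proof.* Lemmas 4.2 and 3.2 give the first statement.

For the second, Lemmas 3.2 and 4.1 leave us with the sum of a term (4.1), with $\gamma$ evaluated at $z$, over a product of lists. Discard the points with $u_i=0$, and expand $\gamma$ into monomials. After clearing denominators, each monomial is a product of integer weights, one for each observation. Splitting the weights by sign and binary digit leaves $O(w^m)$ unweighted counts.

Choose a point $p_j\in F_j+c_j$ over $K$. The constraints become $z^{(\ell_j)}-p_j\in\vec F_j$, and the $i$th block of this vector depends only on $z_i$. So each count is an instance of $\mathrm{EQ}(\mathcal F)$. ∎

Two more lemmas are needed. The first extends the known dichotomy for database joins (Yannakakis 1981; Bagan, Durand and Grandjean 2007; Brault-Baron 2013) to linear equations.

**Lemma 4.4.** *Let $\mathcal F$ be a flag defined over $K$. If it is tree-like, then $\mathrm{EQ}(\mathcal F)$ has a deterministic $\tilde O(n)$ algorithm. Otherwise $\mathrm{CLIQUE}_q$ reduces to $\mathrm{EQ}(\mathcal F)$ for some $3\le q\le m$.*

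**Lemma 4.5.** *If a wall of $h$ involves at least three observations, then $\mathrm{CLIQUE}_3$ reduces to $\mathrm U(h)$. If a curved wall involves at most two, then $\mathrm{HOPCROFT}$ reduces to $\mathrm U(h)$.*

We can now state the main result.

**Theorem 4.6.** *Let $h$ be an arithmetic kernel of any order $k$ in any dimension $d$. Consider the conditions*

- **(F)** *every wall of $h$ is flat;*
- **(T)** *every active flag of every reduced kernel of $h$ is tree-like.*

*If (F) and (T) hold, then the U-statistic can be computed exactly by a deterministic $\tilde O(n)$ algorithm. Ties are allowed when $h$ is continuous. Otherwise, at least one of $\mathrm{HOPCROFT},\mathrm{CLIQUE}_3,\dots,\mathrm{CLIQUE}_k$ reduces to $\mathrm U(h)$.*

*Proof.* If (F) fails, use Lemma 4.5. If (F) holds and (T) fails, use Lemma 4.4 and Theorem 4.3.

Suppose that both hold. Every wall is an active flag of length one, so by (T) it involves at most two observations. The reduction from $\mathrm U(h)$ in Theorem 4.3 is then deterministic, and it allows ties for continuous $h$, by Lemma 3.2. Lemma 4.4 solves the resulting problems. ∎

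Under the conjectures in Section 2, conditions (F) and (T) are therefore necessary and sufficient for an $n^{1+o(1)}$ algorithm.

## 5. Applications

### 5.1 Distance Covariance with Other Distances

In (2.1), take $a_{ij}=a(x_i-x_j)$ and $b_{ij}=b(y_i-y_j)$, where the $x_i$ and $y_i$ may be vectors. Assume that $a$ and $b$ are even, piecewise polynomial as in Definition 2.1(1), and not almost everywhere constant. Their walls are defined as in Section 3.1.

**Corollary 5.1.** *If all walls of $a$ and $b$ are flat, then $\Omega_n$ can be computed in time $\tilde O(n)$. Otherwise $\mathrm{HOPCROFT}$ reduces to computing it.*

*Proof.* Suppose that the walls are flat. Each reduced kernel is a linear combination of products $a_{ij}b_{i'j'}$, where a factor may have become constant. An active flag is active for one of these products, so its equations use at most two pairs of observations. Any two edges lie in a tree, and (T) follows.

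Suppose that $a$ has a curved wall. In the symmetrized kernel, the coefficient of $a_{12}$ is a nonzero multiple of
$$2(b_{12}+b_{34})-(b_{13}+b_{24})-(b_{14}+b_{23}).$$
If this vanished almost everywhere, then by symmetry the three brackets would be equal. Then $b(y_1-y_2)$ would be a function of $y_1$ plus a function of $y_2$. So $b$ would be affine and even, hence constant. The curved wall is therefore a wall of the kernel, and Lemma 4.5 applies. The same argument applies to $b$. ∎

Thus the $\ell_1$ and $\ell_\infty$ norms are fast in every dimension. The function $\min(\|x\|_2^2,1)$ is fast in dimension one and hard in every higher dimension.

### 5.2 The Variance of Distance Covariance

Return to real $x_i$ and $y_i$ and the usual distances. Let $H$ be the symmetrization of $h_0(z_1,\dots,z_4)h_0(z_5,\dots,z_8)$. Its U-statistic $W_n$ is unbiased for $(E\Omega_n)^2$. So $\Omega_n^2-W_n$ is the unique symmetric unbiased estimator of $\operatorname{Var}\Omega_n$ (Halmos 1946).

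**Corollary 5.2.** *Triangle counting reduces to computing $\Omega_n^2-W_n$.*

*Proof.* Since $\Omega_n$ is fast, it suffices to treat $\mathrm U(H)$. The kernel $H$ is continuous. By Möbius inversion and Lemma 3.2(3), $g_6$ is the symmetrization of a sum over the partitions of $[8]$ into six blocks. Each term is $h_0h_0$ with the arguments in each block identified, multiplied by the Möbius function of the partition.

Take the flag that successively imposes
$$x_1=x_2,\quad x_3=x_4,\quad y_1=y_3,\quad y_2=y_4.$$
Among products of two $a$'s and two $b$'s, only the alternating cycle $a_{12}a_{34}b_{13}b_{24}$ has a nonzero jump along it.

A monomial of $h_0h_0$ containing $a_{12}b_{12}$ or $a_{56}b_{56}$ cannot become such a cycle. The others use eight, seven or six indices, and the partition removes at most two. So the monomial must be $4a_{12}b_{13}a_{56}b_{57}$. The partition must identify $3$ with $6$ and $2$ with $7$, and its Möbius function is $+1$. Hence the flag is active.

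In (3.3), set $v_1=v_2=v_3=0$. The last condition counts 4-cycles formed from four lists of integer pairs. If one list is the equality relation, it counts triangles. ∎

All active flags of $H$ itself are tree-like, so this example shows why (T) must include the reduced kernels.

### 5.3 Multivariate Sign Covariances

Weihs, Drton and Meinshausen (2018) introduced two rank statistics of order four, $\tau_P^*$ and $\tau_J^*$, and computed them in $O(n^2\log^{2d-1}n)$ steps.

**Theorem 5.3.** *If an arithmetic kernel of order four has only flat walls, each involving at most two observations, then its U-statistic can be computed in time $\tilde O(n^{7/4})$. This applies to $\tau_P^*$ and $\tau_J^*$ for tie-free samples in every fixed dimension. When the total dimension is at least three, triangle counting reduces to computing $\tau_J^*$.*

The proof is in Appendix B.

### 5.4 Univariate Data

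**Corollary 5.4.** *Let $d=1$. If no wall involves more than two observations, then $\mathrm U(h)$ can be solved in time $\tilde O(n)$. Otherwise triangle counting reduces to it.*

*Proof.* The second statement is Lemma 4.5. For the first, an irreducible real polynomial in $x_i-x_j$ with a real zero is affine, so (F) holds.

Along an active flag, the coordinates that are not yet fixed fall into classes, each with one degree of freedom. A new equation either fixes a class or links two classes. The linking equations form a forest, and any tree containing this forest verifies (T). ∎

For example, the triples test of symmetry (Randles et al. 1980) is on the hard side, because it has the wall $x_1+x_2=2x_3$.

## 6. Conclusion

For arithmetic kernels, dyadic rounding gives a nearly linear algorithm unless the statistic encodes one of the counting problems of Section 2. When the walls are flat, it loses only a polylogarithmic factor against any other method.

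The result has limits. Turning the reductions into lower bounds requires the conjectures of Section 2. The hidden power of the logarithm grows with $kd$, so dedicated algorithms remain useful in practice. We have not treated ties for discontinuous kernels, division, or curved tests that are not shift invariant. Square roots are also outside our class. Shamos and Yuval (1976) showed that even the exact mean distance among $n$ points in the plane needs quadratically many of them.

## Appendix A. Algorithm

**Inputs:** a sample, and a kernel satisfying (F) and (T). **Output:** $S(h)$.

1. Compute the reduced kernels by (3.1). This step does not use the data.
2. Perturb the sample and form the shifted lists, as in the proof of Lemma 3.2(2).
3. For each $m$, generate the terms (4.1).
4. Sum each term by removing the leaves of its tree, as in the proofs of Theorem 4.3 and Lemma 4.4.
5. Combine the results by (3.2), and round to the known denominator.

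## Appendix B. Proofs

We use two standard facts about polynomials in $N$ variables. The common real zeros of two coprime polynomials form a set of dimension at most $N-2$. A finite union of such sets does not disconnect a connected open set. The letter $C$ denotes a sufficiently large constant, which may change between uses.

### Proof of Lemma 3.1

A non-simple zero is a common zero of two distinct factors, or of a factor and one of its nonzero partial derivatives. So a chamber stays connected when the non-simple zeros are removed. Near each remaining point, $h$ agrees off $\{P=0\}$ with one polynomial, because the point lies on no wall. This polynomial is a locally constant function of the point, hence it is constant. ∎

### Proof of Lemma 3.2

*Rounding.* An $O(w)$-bit tuple that is off $\{P=0\}$, or off $\mathcal A_m$, is at distance at least $2^{-O(w)}$ from that set. Moving the points by at most $2^{-Cw}$ therefore leaves its polynomial piece unchanged. The sum then changes by at most $2^{O(w)-Cw}$.

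The denominator of the original sum divides a known $O(w)$-bit integer, so rounding recovers that sum exactly. If $h$ is continuous, this remains true for samples with ties, since $h$ has Lipschitz constant $2^{O(w)}$ on the relevant ball.

Call a sample *generic* if its tuples of distinct observations avoid $\{P=0\}$ and, in the flat case, all $\mathcal A_m$. By the Schwartz–Zippel lemma, a tiny random perturbation with $O(w)$ bits makes a sample generic with high probability.

*Part 2.* Perturb the sample so that (3.2) holds. To obtain $V_m(g_m)$, let $A_i$ be the sample shifted by the $i$th block of $(\varepsilon,\dots,\varepsilon^{md})$, with $\varepsilon=2^{-Cw}$. Every tuple then lies in the chamber that defines $g_m^+$. One call to $\mathrm{SUM}(g_m)$, followed by rounding, gives $V_m(g_m)$.

Suppose that each wall involves at most two observations. Every hyperplane of every $\mathcal A_m$ then has the form $\lambda(z_i)+\mu(z_j)=c$, with $\lambda\ne0$ and possibly $\mu=0$. Choose a rational vector $t$ with $\lambda(t)\neq0$ for all these $\lambda$. Move $Z_s$ by $\eta(Cn+s)t$, for a sufficiently small $\eta=2^{-O(w)}$. For $s\ne s'$, the left side of the equation changes by
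$$\eta\{Cn(\lambda+\mu)(t)+s\lambda(t)+s'\mu(t)\}.$$
If $(\lambda+\mu)(t)=0$, this equals $\eta(s-s')\lambda(t)\neq0$. Otherwise it is nonzero because $C$ is large. So the perturbation can be made deterministic.

*Part 1.* Use downward induction on $m$. Suppose that $\mathrm{SUM}(g_j)$ reduces to $\mathrm U(h)$ for all $j>m$. On generic samples we can then compute
$$T_m=S(h)-\sum_{j>m}V_j(g_j)=\sum_{j\le m}V_j(g_j).$$
Perturb the lists so that their disjoint union is generic. Inclusion–exclusion keeps only the tuples that meet every list, so
$$\sum_{I\subseteq[m]}(-1)^{m-|I|}\,T_m\Big(\bigcup_{i\in I}A_i\Big)=m!\sum_{z\in A_1\times\dots\times A_m}g_m(z).\tag{B.1}$$
Rounding removes the perturbation. For $m=k$ we have $T_k=S(h)$, and the argument does not use flatness. This also proves the first sentence of the lemma.

*Part 3.* With one point in each list, (B.1) determines $g_k,g_{k-1},\dots,g_1$ in turn. ∎

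### Proof of Lemma 4.1

*The grid.* For an embedding $\sigma:K\to\mathbb C$, trace duality gives $\sum_i\theta_i^*\sigma(\theta_i)=1$ if $\sigma$ is the identity, and $0$ otherwise. Hence $\rho(t)-t$ is bounded, and so are all other conjugates of $\rho(t)$.

A fixed $K$-linear combination of values of $\rho$ thus lies in a fixed lattice of $K$, and its other conjugates are bounded. The lattice is discrete under all embeddings taken together. We obtain:

$(*)$ *In any interval of bounded length, such a combination takes $O(1)$ values.*

A list of $O(1)$ candidates can be found in time $w^{O(1)}$, by enumerating lattice points in a region of bounded diameter.

Let $L=Cw$. By $(*)$, each difference $z^{(j-1)}-z^{(j)}$ takes $O(1)$ values, and so does $z^{(L)}$. The event that one of these vectors has a given value is a product of indicators $u_i(z_i)$.

*Crossing a hyperplane.* Let $f$ be a step function on $F$. Call a polynomial curve $\xi(\varepsilon)$ in $\vec F$ *generic* if $\xi(0)=0$ and its coefficients span $\vec F$. Put $f^\xi(x)=\lim_{\varepsilon\downarrow0}f(x+\xi(\varepsilon))$. This is defined for every $x\in F$.

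Fix $\delta\in\vec F$. For a hyperplane $E=\{\phi_E=0\}$ of $f$ that is not parallel to $\delta$, let $\pi_E$ be the projection onto $E$ along $\delta$. Outside finitely many hyperplanes of values of $x$, the segment from $x$ to $x+\delta$ meets the hyperplanes of $f$ one at a time. The change in $f$ is then the signed sum of the jumps. Applying this at $x+\xi(\varepsilon)$ gives, for every $x\in F$,
$$f^\xi(x+\delta)-f^\xi(x)=\sum_E\chi_E(x)\,(\partial_Ef)^{\xi_E}(\pi_Ex).\tag{B.2}$$

Here $\xi_E$ is the image of $\xi$ under the linear part of $\pi_E$. It is generic in $\vec E$ because that map is onto. The factor $\chi_E(x)\in\{0,\pm1\}$ records the direction of crossing, and it depends on $x$ only through $\phi_E(x)$. If it is nonzero, then $\pi_Ex$ lies on the closed segment from $x$ to $x+\delta$.

*The induction.* Let $\Pi_F$ denote orthogonal projection onto $F$. We prove the following by induction on $\dim F$.

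> Let $f$ be an iterated jump of $\hat g_m$, living on $F$. Let $\xi$ be generic in $\vec F$, let $-L\le\ell\le L$, and let $c\in\vec F$ satisfy $|c|=O(2^\ell)$. For the $z$ with $\operatorname{dist}(z,F)=O(2^\ell)$, the function $f^\xi(\Pi_Fz^{(\ell)}+c)$ is a sum of $O(L^{\dim F})$ terms (4.1). Their flags start at $F$, and the iterated jump of $f$ along each of them is nonzero.

If $f=0$, no terms are needed. Otherwise put $x_j=\Pi_Fz^{(j)}$ and telescope along
$$x_\ell+c,\ x_\ell,\ x_{\ell+1},\ \dots,\ x_L.$$
The last value $f^\xi(x_L)$ is determined by $z^{(L)}$, so it gives $O(1)$ terms with $r=0$. This also settles the case $\dim F=0$.

Each of the $O(L)$ differences has the form $f^\xi(x_j+\delta)-f^\xi(x_j)$, with $j\ge\ell$ and $|\delta|=O(2^j)$. In the first one, $\delta=c$. In the others, we make $\delta$ constant by splitting according to the value of $z^{(j-1)}-z^{(j)}$. Now apply (B.2) and consider the term of one hyperplane $E$.

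If $\chi_E(x_j)\ne0$, then
$$\operatorname{dist}(z^{(j)},E)\le\operatorname{dist}(z^{(j)},F)+|\delta|=O(2^j).$$
By $(*)$, the offset $c'=z^{(j)}-\Pi_Ez^{(j)}$ then has $O(1)$ possible values. Split according to these values. This introduces the factor $\mathbf 1\{z^{(j)}\in E+c'\}$.

Once $c'$ is fixed, $x_j-\Pi_Ez^{(j)}$ is a constant vector. So $\chi_E(x_j)$ is constant, and
$$\pi_Ex_j=\Pi_Ez^{(j)}+c''$$
for a constant $c''\in\vec E$. When $\chi_E\ne0$ we have $|c''|\le|\delta|+|c'|=O(2^j)$. The new factor also forces $\operatorname{dist}(z,E)=O(2^j)$. The induction hypothesis therefore applies to $\partial_Ef$, $\xi_E$, $j$ and $c''$. This proves the claim.

Finally, take $F=(\mathbb R^d)^m$, $f=\hat g_m$, $\ell=-L$, $c=0$ and $\xi=(\varepsilon,\dots,\varepsilon^{md})$. The points $z$ and $z^{(-L)}$ lie in the same chamber, so the expansion equals $\hat g_m(z)$. The recursion has bounded depth and uses only arithmetic in $K$. Hence all implied constants stay bounded, and all vectors have $O(w)$ bits. ∎

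### An auxiliary lemma

A jump polynomial may vanish on its own wall. The following lemma lets us evaluate it elsewhere.

**Lemma B.1.** *Let $g$ be $h$ or a reduced kernel, of order $m$, and let $\hat g(z)$ be its polynomial near $z$. Fix a rational point $u^*$, and put $f(z)=\hat g(z)(u^*)$. Suppose that the tuples of an instance of $\mathrm{SUM}(g)$ lie in a set of diameter $\varrho\le1$. Then $O(1)$ calls to $\mathrm{SUM}(g)$ give $\sum_zf(z)$ with error $O(n^m\varrho)$.*

*Proof.* The function $G(u)=\sum_z\hat g(z)(z+u)$ is a polynomial of bounded degree. For $|u|\le2^{-Cw}$, it is the answer to the instance in which the $i$th list is shifted by $u_i$. Interpolation on a small grid recovers $G$.

Let $z^0$ be one of the tuples. Then $G(u^*-z^0)=\sum_z\hat g(z)(u^*+z-z^0)$. Only finitely many polynomials occur, so each summand is $f(z)+O(\varrho)$. ∎

### Proof of Lemma 4.2

The case $r=0$ is trivial. Otherwise choose a point $z^*\in F_r$ over $K$ at which the iterated jump is a nonzero polynomial, and which lies only on those hyperplanes of $\mathcal A_m$ that contain $F_r$. Choose a rational $u^*$ at which this polynomial has a value $\Delta\ne0$. Define $f$ as in Lemma B.1.

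For each $j$, let $\nu_j\in\vec F_{j-1}$ be a vector over $K$ that points to the positive side of $F_j$. For $s\in\{\pm1\}^r$ and a choice of items, put
$$z(s)=z^*+\eta v_r+\eta^2s_r\nu_r+\eta^3v_{r-1}+\eta^4s_{r-1}\nu_{r-1}+\dots+\eta^{2r-1}v_1+\eta^{2r}s_1\nu_1,$$
where $\eta=2^{-Cw}$. The $i$th block depends only on $s$ and the $i$th item. So, for each $s$, these points form a product of lists. Round their coordinates to dyadic rationals with error at most $\eta^{2r+1}$.

Only hyperplanes containing $F_r$ matter near $z^*$. For such a hyperplane, the side on which $z(s)$ lies is decided by the first vector in the sequence
$$v_r,\ s_r\nu_r,\ v_{r-1},\ \dots,\ v_1,\ s_1\nu_1$$
on which its linear part is nonzero. There is such a vector, because the $\nu_j$ span the quotient by $\vec F_r$. In particular, $z(s)$ avoids $\mathcal A_m$. We claim that
$$\sum_s s_1\cdots s_r\,f(z(s))=\Delta\cdot\mathbf 1\{v_j\in\vec F_j\text{ for all }j\}.\tag{B.3}$$

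Suppose that (3.3) holds. Modulo $\vec F_r$, each $v_j$ then lies in the span of $\nu_r,\dots,\nu_{j+1}$, so it never decides a side. We may delete all the $v_j$. What remains on the left of (B.3) is the iterated jump of $f$ at $z^*$, which is $\Delta$.

Suppose that (3.3) fails. Then some $\nu_j$ lies in the span of its predecessors modulo $\vec F_r$. Otherwise the $\nu_j$ would account for all $r$ increases in dimension, and each $v_j$ would lie in $\vec F_r+\operatorname{span}(\nu_r,\dots,\nu_{j+1})=\vec F_j$. Such a $\nu_j$ decides no side. So $f(z(s))$ does not depend on $s_j$, and the sum is zero.

Now sum (B.3) over all choices of items, and apply Lemma B.1 for each $s$. The diameters are at most $2^{O(w)}\eta$, so the total error is less than $|\Delta|/3$. Rounding gives the count. ∎

### Proof of Lemma 4.4

*Tree-like flags.* Discard the items that violate an equation involving only one observation. The equations on an edge $ij$ say that a key computed from the $i$th item equals a key computed from the $j$th item.

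Give every item weight one. Let $i$ be a leaf with neighbor $j$. Sort the $i$th list by key, and total the weights for each key. Multiply the weight of each item in the $j$th list by the total for its key, and delete $i$. When one list remains, its total weight is the answer.

*Other flags.* Let $W\subseteq(K^d)^m$ be a subspace. The *support* of a vector $e$ is $\{i:e_i\ne0\}$. Call a nonzero $e\in W$ *elementary* if every vector of $W$ of the form $(\alpha_1e_1,\dots,\alpha_me_m)$, with scalars $\alpha_i$, is a multiple of $e$.

Every $e\in W$ is a sum of elementary vectors whose supports lie in that of $e$. Indeed, suppose that $e'=(\alpha_ie_i)_i\in W$ has $\alpha_i\ne\alpha_j$ for two indices in the support. Then
$$(\alpha_i-\alpha_j)e=(e'-\alpha_je)-(e'-\alpha_ie),$$
and both vectors on the right have smaller support.

Let $\mathcal S$ be the family of supports of elementary vectors of $\vec F_1,\dots,\vec F_r$. We claim that no tree on $[m]$ makes every member of $\mathcal S$ connected.

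Suppose that a tree $T$ does, and let $W$ be one of the $\vec F_j$. If $e\in W$ and $e_i=0$, then each elementary summand of $e$ is supported in one component of $T-i$. So the restriction of $e$ to any one component also lies in $W$. It follows that two vectors of $W$ that agree at $i$ can be pasted: we may use the second on one component of $T-i$ and the first elsewhere.

Now let $v$ agree, on each edge of $T$, with some vector of $W$. Pasting one vertex at a time along a growing subtree shows that $v\in W$. So $W$ is defined by equations on the edges of $T$. The flag would then be tree-like, which proves the claim.

*Encoding a join.* Introduce a variable $x_S\in[N]$, with $N=O(n)$, for each $S\in\mathcal S$. Let the $i$th list be any set of assignments to the variables in $E_i=\{x_S:i\in S\}$. We show that $\mathrm{EQ}(\mathcal F)$ can count the choices that agree on all shared variables.

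For each $j$, choose elementary vectors $e^1,\dots,e^p$ of $\vec F_j$, one for each of its supports $S_1,\dots,S_p$. An item of the $i$th list gets as its $j$th vector
$$\sum_{t:\,i\in S_t}M^t\,x_{S_t}e_i^t,\qquad M=2^{Cw}.$$
Since $M$ is large, $v_j\in\vec F_j$ if and only if the coefficient of each $M^t$ lies in $\vec F_j$. Since $e^t$ is elementary, this holds exactly when the items indexed by $S_t$ agree on $x_{S_t}$.

*Finding a hard subproblem.* The remaining step is the standard one for joins. Call two variables adjacent if some $E_i$ contains both. Beeri et al. (1983) proved that a tree of the kind just excluded exists if and only if this graph is chordal and each of its cliques lies in some $E_i$. So there is a set $Q$ of variables of one of the following two kinds. Fix all variables outside $Q$ at the value $1$.

1. $Q$ is a minimal clique contained in no $E_i$. Its size $q$ is at least three, and each of its $(q-1)$-subsets equals some $E_i\cap Q$. In particular $q\le m$. Place the relations $R_1,\dots,R_q$ of a $\mathrm{CLIQUE}_q$ instance on these subsets.
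2. $Q$ is a chordless cycle of length at least four. Each of its edges equals some $E_i\cap Q$. Place the three relations of a triangle instance on three consecutive edges, and the equality relation on the others.

In both cases, every $E_i\cap Q$ lies within the variables of one of the relations just placed. Let the $i$th list be the projection of that relation onto $E_i\cap Q$. The consistent choices then correspond one to one to the cliques or the triangles. ∎

### Proof of Lemma 4.5

Let $p$ be the irreducible factor that defines the wall. The simple zeros at which the polynomial of $h$ changes contain an open piece of the wall. We choose a point $z^*$ in this piece, subject to further conditions below. All the conditions are semialgebraic, so $z^*$ and the auxiliary vectors can be taken to have algebraic coordinates.

Choose $u^*$ in Lemma B.1 so that, near $z^*$, the function $f$ takes two different values according to the sign of $p$. Put $\eta=2^{-Cw}$. Lists not specified below consist of the single point $z_i^*$. All points are rounded to dyadic rationals with error at most $\eta^3$.

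*Three observations.* Say that $p$ depends on $z_1,z_2,z_3$. A nonzero partial derivative is coprime to $p$, so we may assume that all three partial gradients are nonzero at $z^*$. Choose vectors $e_i$ with $\nabla_ip(z^*)\cdot e_i=1$.

Given three lists of $O(w)$-bit integers $t_i$, use the points
$$z_1^*+\eta t_1e_1,\qquad z_2^*+\eta t_2e_2,\qquad z_3^*+\eta(t_3\pm\tfrac12)e_3.$$
At these points $p=\eta(t_1+t_2+t_3\pm\frac12)+O(2^{O(w)}\eta^2)$. The two sums of $f$ therefore differ by a nonzero constant times the number of solutions of $t_1+t_2+t_3=0$. Lemmas B.1 and 3.2 recover this number.

Such counts include triangle counts (compare Jafargholi and Viola 2016). With vertices in $[N]$ and $M=2N$, encode the three kinds of edges $(\alpha,\beta)$, $(\beta,\gamma)$ and $(\gamma,\alpha)$ by
$$\alpha-\beta M,\qquad \beta M-\gamma M^2,\qquad \gamma M^2-\alpha.$$

*Two observations.* A non-affine factor divides a shift-invariant polynomial, so it is itself shift invariant. We may therefore write it as $p(z_1-z_2)$.

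If the second fundamental form of $\{p=0\}$ vanished on an open piece, that piece would lie in a hyperplane, and $p$ would be affine. So we may assume that at $z_1^*-z_2^*$ there are vectors $\tau$ and $\nu$ with
$$\nabla p\cdot\tau=0,\qquad\nabla p\cdot\nu=1,\qquad\kappa=\tfrac12\tau^{\mathsf T}(\nabla^2p)\tau\ne0.$$
We use the usual parabolic rescaling. Encode a point $(x,y)$ and a line $(\alpha,\beta)$ by
$$z_1=z_1^*+\eta x\tau+\eta^2\kappa(2y-x^2)\nu,\qquad z_2=z_2^*+\eta\alpha\tau+\eta^2\kappa(2\beta+\alpha^2\mp1)\nu.$$
Taylor's formula gives
$$p(z_1-z_2)=\eta^2\kappa\{2(y-\alpha x-\beta)\pm1\}+O(2^{O(w)}\eta^3).$$
The two signs put the pair on different sides of the wall exactly when $y=\alpha x+\beta$. So the two sums of $f$ determine the number of incidences, again by Lemmas B.1 and 3.2. ∎

### Proof of Theorem 5.3

*The algorithm.* All active flags are defined by equations in at most two observations. By Theorem 4.3, it suffices to solve the following problem, after padding with one-item lists if $m<4$. There are four lists. For each pair $ij$, the items in lists $i$ and $j$ carry an $ij$-key. We must count the quadruples in which all six keys match.

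Call a value of the $ij$-key *heavy* if more than $n^{3/4}$ items carry it, and *light* otherwise. Each key has $O(n^{1/4})$ heavy values. We treat the $2^6$ patterns of heavy and light pairs separately.

If three heavy pairs form a triangle, enumerate the $O(n^{3/4})$ values of their keys. The remaining constraints form a star, which takes time $\tilde O(n)$ for each choice.

Otherwise, let $T_{ij}$ be the table that counts the matching pairs from lists $i$ and $j$, indexed by their four keys to the other two lists. The answer is the inner product of $T_{12}$ and $T_{34}$, and likewise for the other two perfect matchings. The table $T_{ij}$ can be built in time $\tilde O(n^{7/4})$ in two situations.

1. The pair $ij$ is light. Then we list all matching pairs.
2. Both keys from $i$ to the other two lists are heavy. Then, for each item of list $j$, we try the $O(n^{1/2})$ values of these keys and look up the number of corresponding items in list $i$.

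If some perfect matching is entirely light, the first situation finishes the count. If not, choose a heavy pair from each of the three matchings. These pairs do not form a triangle, so they form a star, say $12,13,14$. Then $34$ is light, since there is no heavy triangle. The first situation gives $T_{34}$ and the second gives $T_{12}$.

*The reduction.* Let $\pi$ be a splitting of $[4]$ into two pairs. Put $s_\pi(X)=1$ if, for one of the pairs, both members are below both members of the other pair in every coordinate of $X$. Put $s_\pi(X)=0$ otherwise. The kernel of $\tau_J^*$ is the symmetrization of
$$\{s_{12|34}(X)-s_{13|24}(X)\}\{s_{12|34}(Y)-s_{13|24}(Y)\},$$
which is
$$h=\sum_\pi s_\pi(X)s_\pi(Y)-\frac13\sum_\pi s_\pi(X)\sum_{\pi}s_\pi(Y).$$

By symmetry we may assume that $X$ has two coordinates $x$ and $x'$. Let $y$ be a coordinate of $Y$. Take a point with
$$x_1=x_2=x_4<x_3,\qquad x'_2<x'_1=x'_3<x'_4,\qquad y_1<y_2=y_3<y_4,$$
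and with all other coordinates strictly increasing in the index. Near this point,
$$h=\mathbf 1\{x_1<x_4\}\,\mathbf 1\{x_2<x_4\}\,\mathbf 1\{x'_1<x'_3\}\,\big(\alpha\mathbf 1\{y_2<y_3\}+\beta\big).$$
Here $(\alpha,\beta)=(1,-\frac13)$ if $Y$ is univariate, and $(\frac23,0)$ otherwise. So the flag that imposes these four equalities is active.

Its last member requires observations $1,2,4$ to share $x$, observations $1,3$ to share $x'$, and observations $2,3$ to share $y$. Let the first three lists hold the edges $(x,x')$, $(x,y)$ and $(x',y)$ of a tripartite graph. Let the fourth hold every value of $x$ once, and set all unused entries to zero. Then $\mathrm{EQ}(\mathcal F)$ counts triangles, and Theorem 4.3 completes the proof. ∎
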